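\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Convergence of Sheaf-Based Decentralized Multimodal Learning: A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sheaf-DMFL-Att trains multimodal models over a peer-to-peer network by gossiping encoders and coupling task-specific heads through learned restriction maps. Its convergence theorem asserts that, with constant step sizes, the mean squared gradient norm at the averaged model is $\mathcal O(1/R)$ after $R$ rounds. We show that this is false, even for three clients with quadratic losses and arbitrarily small step sizes, so the theorem cannot be proved as stated. We then give a short proof of a corrected theorem under the same four assumptions. The statement changes in three places, and explicit examples show that none of the changes can be dropped. The proof rests on one observation: the update of the restriction maps is a least-mean-squares recursion, so the sheaf residuals are square-summable along any trajectory obeying the assumed bound on the heads. No descent analysis of the joint objective is then needed. For positive semidefinite mixing matrices and a common encoder initialization, we also recover the exact $\mathcal O(1/R)$ rate at the clients' own models.
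\end{abstract}

\begin{IEEEkeywords}
Decentralized learning, multimodal federated learning, cellular sheaves, nonconvex optimization, convergence analysis.
\end{IEEEkeywords}

\section{Introduction}

Devices in a wireless network observe their surroundings through different sensors, and often must learn from one another without a server. Cellular sheaves let such devices compare unequal models through linear maps attached to the links. Ben Issaid et al.~\cite{issaid} learned these maps together with the models by alternating gradient steps. Ghalkha et al.~\cite{ghalkha} combined that scheme with gossiped encoders and local attention in the algorithm Sheaf-DMFL-Att. Their main theorem claims an $\mathcal O(1/R)$ stationarity bound at the model with averaged encoders, a point of evaluation also used in \cite{tian}.

Several works suggest caution about such a claim. Yuan et al.~\cite{yuan} showed that decentralized gradient descent with a fixed step generally reaches only a neighborhood of the solution. Versini et al.~\cite{versini} expanded this bias explicitly for the order of gradient and gossip steps used here. For nonconvex losses, Zeng and Yin~\cite{zeng} obtained an $\mathcal O(1/R)$ rate, but for gradients evaluated at the local iterates. These analyses do not involve learned restriction maps. The sheaf-based method of D'Acunto et al.~\cite{dacunto} does learn them, but it constrains them to be isometries and uses a different update.

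In this work, we show that the theorem of \cite{ghalkha} is false, and we prove a corrected version by a simpler route. The argument in \cite{ghalkha} follows the joint objective through a model step and then a map step. The latter involves a Hadamard mask, a semidefinite comparison, a matrix expansion and a trace formula. We replace this with one identity for the norm of the maps and one application of smoothness to the loss alone. The paper makes three contributions.
\begin{itemize}
\item We refute \cite[Theorem~1]{ghalkha}. The quantity it bounds can converge to a positive number, so no adjustment of constants repairs it.
\item Under the original assumptions, we prove a corrected bound (Theorem~\ref{thm:avg}). It keeps the original step-size ranges for the heads, the attention parameters and the maps. We show by example that each correction is needed.
\item For positive semidefinite mixing and a common encoder initialization, we prove an $\mathcal O(1/R)$ bound with no bias term at the local models (Theorem~\ref{thm:loc}).
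\end{itemize}

The ingredients are classical. The norm identity is the one behind worst-case loss bounds for the Widrow--Hoff, or least-mean-squares, rule \cite{cesa}. Splitting the iterates into an average and a disagreement is standard \cite{yuan,lian,tian}. Theorem~\ref{thm:loc} adapts the penalty argument of \cite{yuan,zeng}, and its part (b) follows the alternating descent plan of \cite{issaid,ghalkha}. What we add is the use of the norm identity to remove the sheaf from the analysis, together with the corrected statements and the examples. No result from these references is assumed in the proofs.

Sections~\ref{sec:model} and~\ref{sec:alg} describe the problem and the algorithm. Section~\ref{sec:theory} states the results, Section~\ref{sec:cases} gives the counterexamples, and Section~\ref{sec:end} concludes. The Appendix contains the proofs.

\section{System Model and Problem Formulation}\label{sec:model}

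\subsection{Decentralized Multimodal Learning}
There are $N\ge2$ clients on a simple graph $(\mathcal V,\mathcal E)$. Client $i$ has a set $\mathcal M_i$ of modalities, and $\mathcal V_k$ is the set of clients having modality $k$. The vector $\theta_i$ consists of encoders $\phi_{i,k}$ and attention parameters $\beta_{i,k}$ for $k\in\mathcal M_i$, and a head $\omega_i$. We write $\theta,\beta,\omega$ for the stacks over clients and $f(\theta)=\sum_if_i(\theta_i)$ for the total loss. Unmarked norms are Euclidean or spectral, and $\|v\|_M^2=v^\top Mv$.

\subsection{Sheaf Structure}
Each edge $e=(i,j)$, counted once, carries restriction maps $P_{ij}$ and $P_{ji}$. Put
\[
P_e=[\,P_{ij},\,-P_{ji}\,],\qquad u_e=\begin{bmatrix}\omega_i\\ \omega_j\end{bmatrix},\qquad P\omega=(P_eu_e)_{e\in\mathcal E},\qquad \|P\|_F^2=\sum_e\|P_e\|_F^2.
\]
The sheaf Laplacian is $P^\top P$, as in the update rules and the appendix of \cite{ghalkha}. For $\lambda>0$, the objective is
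\begin{equation}
\Psi(\theta,P)=f(\theta)+\frac\lambda2\|P\omega\|^2.
\end{equation}
Let $\Pi$ be the orthogonal projection that replaces each $\phi_{i,k}$ by its average $\bar\phi_k$ over $\mathcal V_k$ and fixes $\beta$ and $\omega$. The averaged model is $\tilde\theta=\Pi\theta$. We write $\nabla_\theta\Psi$ for the ordinary gradient in $\theta$, and $\nabla_P\Psi$ for the gradient in the blocks $P_e$. Stationarity is measured by
\begin{equation}\label{eq:measure}
\|\nabla\Psi(\theta,P)\|^2:=\sum_k\Big\|\sum_{i\in\mathcal V_k}\nabla_{\phi_{i,k}}f_i(\theta_i)\Big\|^2+\|\nabla_\beta\Psi\|^2+\|\nabla_\omega\Psi\|^2+\|\nabla_P\Psi\|_F^2.
\end{equation}
At an averaged model the inner sum is $\nabla_{\bar\phi_k}\Psi$, so \eqref{eq:measure} is the quantity considered in \cite{ghalkha}.

\section{Learning Framework}\label{sec:alg}

In each round the clients take gradient steps of sizes $\eta_\phi,\eta_\beta,\alpha>0$ on their encoders, attention parameters and heads. They mix the encoders of modality $k$ with a matrix $W_k$, and then take a step of size $\eta>0$ on the maps. Let $S$ be the diagonal matrix with entries $\eta_\phi,\eta_\beta,\alpha$ on the respective coordinates. Let $W$ apply $W_k$ to the encoders of modality $k$ and fix $\beta$ and $\omega$. The iteration analyzed in \cite{ghalkha} is
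\begin{align}
\theta^{r+1}&=W\big(\theta^r-S\nabla_\theta\Psi(\theta^r,P^r)\big),\label{eq:theta}\\
P_e^{r+1}&=P_e^r\big(I-\eta\lambda\,u_e^{r+1}(u_e^{r+1})^\top\big).\label{eq:P}
\end{align}
The matrix $S$ commutes with $W$ and $\Pi$. Recursion \eqref{eq:P} is the least-mean-squares rule with input $u_e^{r+1}$ and target zero.

\section{Theoretical Analysis}\label{sec:theory}

We work throughout under the four assumptions of \cite{ghalkha}.

\begin{assumption}\label{a1}
Every $W_k$ is doubly stochastic.
\end{assumption}
\begin{assumption}\label{a2}
Every $\mathcal V_k$ induces a connected subgraph, and the second largest eigenvalue modulus of $W_k$ is less than $1$.
\end{assumption}
\begin{assumption}\label{a3}
Every $f_i$ has an $L$-Lipschitz gradient.
\end{assumption}
\begin{assumption}\label{a4}
The iterates $\theta^r$ are bounded. In particular, $\|\omega_i^r\|\le D_\omega$ for all $i$ and $r$.
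\end{assumption}

As in \cite{ghalkha}, $\Psi^*$ is a finite lower bound of $\Psi$. We set
\[
\Delta=\Psi(\tilde\theta^0,P^0)-\Psi^*,\qquad t=\eta\lambda D_\omega^2,\qquad \rho_P=\eta\Big(1-\frac t2\Big).
\]
Theorem~1 of \cite{ghalkha} asserts that if $\alpha,\eta_\beta<2/L$, $\eta_\phi<2\min_k|\mathcal V_k|/L$ and $t<2/N$, then
\begin{equation}\label{eq:claim}
\frac1R\sum_{r=0}^{R-1}\|\nabla\Psi(\tilde\theta^r,P^r)\|^2\le\frac{\Delta}{\rho R},
\end{equation}
where
\begin{equation}\label{eq:rho}
\rho=\min\Big\{\alpha\Big(1-\frac{L\alpha}2\Big),\ \eta_\beta\Big(1-\frac{L\eta_\beta}2\Big),\ \rho_\phi,\ \rho_P\Big\}
\end{equation}
and $\rho_\phi$ is taken to be $\min_k\eta_\phi|\mathcal V_k|^2\big(1-L\eta_\phi/(2|\mathcal V_k|)\big)$. Section~\ref{sec:cases} disproves this assertion. From now on, $\rho$ denotes \eqref{eq:rho} with the corrected entry
\begin{equation}\label{eq:rhophi}
\rho_\phi=\frac{\eta_\phi}{\max_k|\mathcal V_k|}\Big(1-\frac{L\eta_\phi}2\Big).
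\end{equation}

The analysis has two steps. Lemma~\ref{lem:res} bounds the total size of the sheaf residuals
\[
a^r=P^r\omega^r,\qquad b^r=P^r\omega^{r+1},
\]
without using the rule by which the heads move. Lemma~\ref{lem:desc} then treats the sheaf as a summable error in the descent inequality for $f$. Both need only $t<1$, which is implied by $t<2/N$.

\begin{lemma}\label{lem:res}
Suppose $t<1$, and let $B=\|P^0\|_F^2/\big(\eta(1-t)\big)$. Then
\[
\lambda\sum_{r\ge0}\|b^r\|^2\le\frac B2,\qquad \lambda\sum_{r\ge0}\|a^r\|^2\le B.
\]
\end{lemma}

\begin{lemma}\label{lem:desc}
Suppose $t<1$. Let $x^r$ be any parameter vectors whose heads are $\omega^r$, and let $d^r=x^{r+1}-x^r$. Then
\[
\sum_{r=0}^{R-1}\Big[-\langle\nabla_\theta\Psi(x^r,P^r),d^r\rangle-\frac L2\|d^r\|^2+\rho_P\|\nabla_P\Psi(x^r,P^r)\|_F^2\Big]\le\Psi(x^0,P^0)-\Psi^*+3B.
\]
\end{lemma}
\begin{proof}
Appendix~\ref{app:lem} proves both lemmas.
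\end{proof}

The corrected theorem involves four further constants:
\[
\delta=\|\theta^0-\tilde\theta^0\|,\quad
\tau=\sum_{j\ge1}\|(W-\Pi)^j\|,\quad
\zeta=\sup_r\|(I-\Pi)\nabla f(\theta^r)\|,\quad
\kappa^2=\max_{s\in\{\alpha,\eta_\beta,\eta_\phi\}}\frac{s}{1-Ls/2}.
\]
By Assumptions~\ref{a1} and~\ref{a2}, $W-\Pi$ has spectral radius $\sigma<1$, so $\tau$ is finite. For symmetric mixing, $\tau=\sigma/(1-\sigma)$. The constant $\zeta$ measures the disagreement among encoder gradients and is finite by Assumptions~\ref{a3} and~\ref{a4}.

\begin{theorem}\label{thm:avg}
Let Assumptions~\ref{a1}--\ref{a4} hold, and let $\alpha,\eta_\beta,\eta_\phi<2/L$ and $t<1$. For every $R\ge1$,
\begin{equation}\label{eq:main}
\Big(\frac1R\sum_{r=0}^{R-1}\|\nabla\Psi(\tilde\theta^r,P^r)\|^2\Big)^{1/2}
\le\sqrt{\frac{\Delta+3B}{\rho R}}+\frac{2\kappa L}{\sqrt\rho}\Big(\frac{(1+\tau)\delta}{\sqrt R}+\eta_\phi\tau\zeta\Big).
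\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:avg}.
\end{proof}

Theorem~\ref{thm:avg} departs from \eqref{eq:claim} in three ways. It has a term for encoder disagreement, it corrects the encoder coefficient and its step-size range, and it adds $3B$ to $\Delta$. Under extra hypotheses, the first and third changes can be avoided by measuring stationarity at the models the clients actually hold.

\begin{theorem}\label{thm:loc}
In the setting of Theorem~\ref{thm:avg}, suppose also that $\theta^0=\tilde\theta^0$ and that every $W_k$ is symmetric positive semidefinite.
\begin{enumerate}
\item[(a)] For every $R\ge1$,
\[
\frac1R\sum_{r=0}^{R-1}\|\nabla\Psi(\theta^r,P^r)\|^2\le\frac{\Delta+3B}{\rho R}.
\]
\item[(b)] Suppose further that $\alpha<2/(L+\lambda K)$, where $K=\max_i\sum_{e\ni i}\|P_e^0\|^2$. If the $P$-component of the $r$th gradient is evaluated at $(\theta^{r+1},P^r)$, as it is in \eqref{eq:P}, then the bound in (a) holds with right-hand side $\Delta/(\rho'R)$, where
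\[
\rho'=\min\Big\{\alpha\Big(1-\frac{(L+\lambda K)\alpha}2\Big),\ \eta_\beta\Big(1-\frac{L\eta_\beta}2\Big),\ \rho_\phi,\ \eta(1-t)\Big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:loc}.
\end{proof}

A Metropolis--Hastings matrix $W_k$ meets the semidefiniteness condition once it is replaced by $(I+W_k)/2$, which costs no extra communication. Under exact averaging, $W=\Pi$, we have $\theta^r=\tilde\theta^r$, and Theorem~\ref{thm:loc} is a statement about the averaged model.

\section{Case Studies}\label{sec:cases}

All three scenarios have one modality, scalar encoders and heads, and losses
\[
f_i=\frac{q_i}2(\phi_i-c_i)^2+\frac12(\omega_i-m_i)^2.
\]
This is the loss $\frac14(\hat y-y)^2$ of the predictor $\hat y=\phi_ix+\omega_i$, summed over the two samples $x=\pm\sqrt{q_i}$ with labels $y=c_ix+m_i$. With one modality the attention weight equals $1$, so $\beta$ never moves. Assumption~\ref{a3} holds with $L=\max\{1,q_1,\dots,q_N\}$. The mixing matrices are Metropolis--Hastings matrices satisfying Assumptions~\ref{a1} and~\ref{a2}. Assumption~\ref{a4} is checked on each trajectory.

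\subsection{Scenario I: The Averaged Model Does Not Become Stationary}

\subsubsection{Setting}
Take the path on three clients, with
\[
W_1=\frac13\begin{bmatrix}2&1&0\\1&1&1\\0&1&2\end{bmatrix},\qquad q=(3,2,1),\qquad c=(1,0,-3),\qquad m=0.
\]
The eigenvalues of $W_1$ are $1,\frac23,0$, and $L=3$. Start from $\theta^0=0$ and any $P^0$. Choose any $\eta_\phi=s\in(0,\frac23)$ and any admissible values of the other step sizes.

\subsubsection{Result}
The heads stay at zero, and the encoders follow
\[
\phi^{r+1}=W_1\big(\phi^r-s\operatorname{diag}(q)(\phi^r-c)\big).
\]
This map is a contraction, because $\|W_1\|=1$ and $\max_i|1-sq_i|<1$. Hence the iterates are bounded and converge to its unique fixed point.

Put $\phi^*=\mu(2,-1,-4)$ and $v=(1,0,-1)$. Then
\[
W_1\phi^*=\phi^*-\mu v,\qquad W_1\operatorname{diag}(q)(\phi^*-c)=\frac{10\mu-6}{3}\,v.
\]
So $\phi^*$ is the fixed point when $\mu=6s/(3+10s)$, and $\bar\phi^r\to-\mu$. At an averaged model with zero heads, $\Psi=3\bar\phi^2+6$. Therefore
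\[
\lim_{R\to\infty}\frac1R\sum_{r=0}^{R-1}\|\nabla\Psi(\tilde\theta^r,P^r)\|^2=\Big(\frac{36s}{3+10s}\Big)^2>0.
\]
This contradicts \eqref{eq:claim} for every $\rho>0$, however the encoder gradient or the sheaf penalty is normalized. When all four step sizes equal $s$ and $s\to0$, the nonvanishing term of \eqref{eq:main} is $\mathcal O(s)$ in this example, so it has the right order.

\subsection{Scenario II: The Encoder Coefficient Is Sharp}

\subsubsection{Setting}
Take the complete graph, with $W_1=\mathbf 1\mathbf 1^\top/N$, $q_i=1$ and $c_i=m_i=0$. Start from $\phi_i^0=1$, $\omega^0=0$ and $P^0=0$. Let $\alpha=\eta_\beta=\eta=D_\omega=1$, $\lambda=1/N$ and $\eta_\phi=s\in(0,2]$. Then $B=\delta=\tau=0$, and $\Delta=N/2$ with $\Psi^*=0$.

\subsubsection{Result}
The iterates $\phi_i^r=(1-s)^r$ are bounded, and $\|\nabla\Psi(\tilde\theta^r,P^r)\|^2=N^2(1-s)^{2r}$. At $s=2$, which \cite{ghalkha} allows, the gradient never decays. For $s<2$ we have $\rho=\rho_\phi$ and
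\[
\sum_{r\ge0}\|\nabla\Psi(\tilde\theta^r,P^r)\|^2=\frac{N^2}{s(2-s)}=\frac\Delta\rho.
\]
Thus neither the range $\eta_\phi<2/L$ nor the coefficient \eqref{eq:rhophi} can be enlarged.

\subsection{Scenario III: The Initial Maps Must Enter the Bound}

\subsubsection{Setting}
Take two adjacent clients, with $W_1=\mathbf 1\mathbf 1^\top/2$, $q=(1,1)$, $c=0$ and $m=(1,-1)$. Fix $D>1$, let all four step sizes equal $1$, and set
\[
\lambda=\frac1{2D^2},\qquad\theta^0=0,\qquad P_{12}^0=P_{21}^0=\frac{D\sqrt{D+1}}{1-D^{-2}}.
\]

\subsubsection{Result}
The encoders stay at zero. By symmetry, $\omega^r=(w_r,-w_r)$ and $P_{12}^r=P_{21}^r=p_r$, where
\[
w_{r+1}=1-\frac{p_r^2w_r}{D^2},\qquad p_{r+1}=p_r\Big(1-\frac{w_{r+1}^2}{D^2}\Big).
\]
This gives $w_1=1$, $p_1=D\sqrt{D+1}$, $w_2=-D$, $p_2=0$, and $w_r=1$ for $r\ge3$. Assumption~\ref{a4} holds with $D_\omega=D$. Then $t=\frac12$, and all step-size conditions of \cite{ghalkha} are met.

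Here $\delta=\tau=0$, $\Delta=1$ and $\rho=\frac14$, while the constant of \cite{ghalkha} is $\frac12$. However,
\[
\|\nabla_\omega\Psi(\tilde\theta^1,P^1)\|^2=\|\omega^2-\omega^1\|^2=2(D+1)^2,
\]
which is arbitrarily large. So even with exact consensus, no fixed multiple of $\Delta/(\rho R)$ is a valid bound over the whole range $\alpha<2/L$. The proof in \cite{ghalkha} misses this because it drops the term $\frac\lambda2\|P^r(\omega^{r+1}-\omega^r)\|^2$ when passing from $f$ to $\Psi$.

\section{Conclusion}\label{sec:end}

The convergence bound stated for Sheaf-DMFL-Att fails under its own hypotheses. The same assumptions do give an $\mathcal O(1/R)$ rate up to a bias caused by gossip. The proof is short because the update of the restriction maps alone makes the sheaf residuals square-summable. With positive semidefinite mixing and a common encoder initialization, the rate holds without bias at the local models. We have not tried to optimize $B$ or the constant multiplying the bias.

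\appendix

\subsection{Proofs of Lemmas}\label{app:lem}

\subsubsection{Proof of Lemma~\ref{lem:res}}
Fix $e$ and $r$, and put $\nu=\eta\lambda\|u_e^{r+1}\|^2$. Assumption~\ref{a4} gives $\|u_e^{r+1}\|^2\le2D_\omega^2$, so $0\le\nu\le2t<2$. By \eqref{eq:P}, $P_e^{r+1}=P_e^r-\eta\lambda\,b_e^r(u_e^{r+1})^\top$. Taking the squared norm, and separately multiplying by $u_e^{r+1}$, we get
\begin{equation}\label{eq:lms}
\|P_e^{r+1}\|_F^2=\|P_e^r\|_F^2-\eta\lambda(2-\nu)\|b_e^r\|^2,\qquad a_e^{r+1}=(1-\nu)\,b_e^r.
\end{equation}
Sum the first identity over $e$ and $r$, and use $2-\nu\ge2(1-t)$. This gives $\lambda\sum_r\|b^r\|^2\le B/2$. The second identity gives $\|a^{r+1}\|\le\|b^r\|$. The one remaining term satisfies
\[
\lambda\|a^0\|^2\le2\lambda D_\omega^2\|P^0\|_F^2=2t(1-t)B\le B/2,
\]
so $\lambda\sum_r\|a^r\|^2\le B$. \qed

\subsubsection{Proof of Lemma~\ref{lem:desc}}
Each $f_i$ depends on its own block of $\theta$, so $f$ is $L$-smooth and
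\[
f(x^{r+1})\le f(x^r)+\langle\nabla f(x^r),d^r\rangle+\frac L2\|d^r\|^2.
\]
Since $\langle\nabla_\theta\Psi(x^r,P^r),d^r\rangle=\langle\nabla f(x^r),d^r\rangle+\lambda\langle a^r,b^r-a^r\rangle$, this reads
\begin{equation}\label{eq:step}
-\langle\nabla_\theta\Psi(x^r,P^r),d^r\rangle-\frac L2\|d^r\|^2\le f(x^r)-f(x^{r+1})+\lambda\langle a^r,a^r-b^r\rangle.
\end{equation}
The last term is at most $\frac32\lambda\|a^r\|^2+\frac12\lambda\|b^r\|^2$. Also $\nabla_{P_e}\Psi(x^r,P^r)=\lambda a_e^r(u_e^r)^\top$, so
\[
\rho_P\|\nabla_P\Psi(x^r,P^r)\|_F^2\le t(2-t)\lambda\|a^r\|^2\le\lambda\|a^r\|^2.
\]
Add this to \eqref{eq:step} and sum over $r$. By Lemma~\ref{lem:res}, the residuals contribute at most $\frac52B+\frac14B\le3B$. Finally, $f(x^0)\le\Psi(x^0,P^0)$ and $f(x^R)=\Psi(x^R,0)\ge\Psi^*$. \qed

\subsection{Proof of Theorem~\ref{thm:avg}}\label{app:avg}

Sums over $r$ run from $0$ to $R-1$. Put $H=S-\frac L2S^2\succ0$ and
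\[
g^r=\Pi\nabla_\theta\Psi(\tilde\theta^r,P^r),\qquad h^r=\Pi\nabla_\theta\Psi(\theta^r,P^r),\qquad z_r=\rho_P\|\nabla_P\Psi(\theta^r,P^r)\|_F^2,\qquad \epsilon^r=\theta^r-\tilde\theta^r.
\]
The vectors $\theta^r$ and $\tilde\theta^r$ have the same heads. Hence $z_r$ is the same at both, and $\|h^r-g^r\|\le L\|\epsilon^r\|$. Replacing $n$ vectors by $n$ copies of their mean gives a stack of squared norm $\|\text{sum}\|^2/n$. So \eqref{eq:measure}, \eqref{eq:rho} and \eqref{eq:rhophi} give
\begin{equation}\label{eq:compare}
\rho\|\nabla\Psi(\tilde\theta^r,P^r)\|^2\le\|g^r\|_H^2+z_r,\qquad\rho\|\nabla\Psi(\theta^r,P^r)\|^2\le\|h^r\|_H^2+z_r.
\end{equation}

\emph{Descent.} Assumption~\ref{a1} gives $\Pi W=W\Pi=\Pi$, so $\tilde\theta^{r+1}-\tilde\theta^r=-Sh^r$, a vector in the range of $\Pi$. For $x^r=\tilde\theta^r$, the summand in Lemma~\ref{lem:desc} is therefore
\[
\langle g^r,Sh^r\rangle-\frac L2\|Sh^r\|^2+z_r=\|h^r\|_H^2+z_r-\langle h^r-g^r,Sh^r\rangle.
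\]
Let $X=\big(\sum_r(\|h^r\|_H^2+z_r)\big)^{1/2}$ and $E=\big(\sum_r\|\epsilon^r\|^2\big)^{1/2}$. The definition of $\kappa$ gives $\|Sv\|\le\kappa\|v\|_H$ and $\|v\|_H\le\kappa\|v\|$ for every $v$. By Lemma~\ref{lem:desc} and Cauchy--Schwarz, $X^2\le\Delta+3B+\kappa LEX$, and so $X\le\sqrt{\Delta+3B}+\kappa LE$. By \eqref{eq:compare} and the triangle inequality,
\begin{equation}\label{eq:almost}
\Big(\rho\sum_r\|\nabla\Psi(\tilde\theta^r,P^r)\|^2\Big)^{1/2}\le X+\kappa LE\le\sqrt{\Delta+3B}+2\kappa LE.
\end{equation}

\emph{Disagreement.} The projection $I-\Pi$ vanishes on the attention and head coordinates. Applying it to \eqref{eq:theta} gives
\[
\epsilon^{r+1}=(W-\Pi)\big(\epsilon^r-\eta_\phi(I-\Pi)\nabla f(\theta^r)\big).
\]
Unrolling yields $\|\epsilon^r\|\le\|(W-\Pi)^r\|\,\delta+\eta_\phi\tau\zeta$, so $E\le(1+\tau)\delta+\sqrt R\,\eta_\phi\tau\zeta$. Insert this in \eqref{eq:almost} and divide by $\sqrt{\rho R}$. \qed

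\subsection{Proof of Theorem~\ref{thm:loc}}\label{app:loc}

Write $G^r=\nabla_\theta\Psi(\theta^r,P^r)$ and $d^r=\theta^{r+1}-\theta^r$. Let $y^0=\theta^0$ and $y^{r+1}=\theta^r-SG^r$. Since $W\theta^0=\theta^0$, we have $\theta^r=Wy^r$ for all $r\ge0$. Thus
\[
-SG^r=d^r+(I-W)y^{r+1},\qquad d^r=W(y^{r+1}-y^r).
\]
The matrix $Q=S^{-1}W(I-W)$ is symmetric positive semidefinite, because $0\preceq W\preceq I$ and $S$ commutes with $W$. Hence
\[
-\langle G^r,d^r\rangle=\|d^r\|_{S^{-1}}^2+\langle Qy^{r+1},y^{r+1}-y^r\rangle\ge\|d^r\|_{S^{-1}}^2+\frac12\|y^{r+1}\|_Q^2-\frac12\|y^r\|_Q^2.
\]
The matrix $M=S^{-1}-\frac L2I$ is positive definite and commutes with $\Pi$. Sum over $r$, and use $Qy^0=0$ and $\Pi d^r=-Sh^r$, to obtain
\begin{equation}\label{eq:gossip}
\sum_r\Big[-\langle G^r,d^r\rangle-\frac L2\|d^r\|^2\Big]\ge\sum_r\|d^r\|_M^2\ge\sum_r\|\Pi d^r\|_M^2=\sum_r\|h^r\|_H^2.
\end{equation}
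Part (a) follows from \eqref{eq:gossip}, Lemma~\ref{lem:desc} with $x^r=\theta^r$, and \eqref{eq:compare}.

For part (b), we estimate the last term of \eqref{eq:step} differently. The right factor in \eqref{eq:P} has norm at most $1$, so $\|P_e^r\|\le\|P_e^0\|$. Consequently,
\[
\|a^r-b^r\|^2\le K\|\omega^{r+1}-\omega^r\|^2=K\alpha^2\|\nabla_\omega\Psi(\theta^r,P^r)\|^2.
\]
By the second identity in \eqref{eq:lms},
\[
\frac\lambda2\big(\|b_e^r\|^2-\|a_e^{r+1}\|^2\big)=\frac\lambda2\nu(2-\nu)\|b_e^r\|^2\ge\eta(1-t)\|\nabla_{P_e}\Psi(\theta^{r+1},P^r)\|_F^2.
\]
Combining these with $2\langle a,a-b\rangle=\|a\|^2-\|b\|^2+\|a-b\|^2$ gives
\[
\lambda\langle a^r,a^r-b^r\rangle\le\frac\lambda2\big(\|a^r\|^2-\|a^{r+1}\|^2\big)+\frac{\lambda K\alpha^2}2\|\nabla_\omega\Psi(\theta^r,P^r)\|^2-\eta(1-t)\|\nabla_P\Psi(\theta^{r+1},P^r)\|_F^2.
\]
Insert this in \eqref{eq:step} with $x^r=\theta^r$, sum over $r$, and use \eqref{eq:gossip}:
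\[
\sum_r\Big[\|h^r\|_H^2-\frac{\lambda K\alpha^2}2\|\nabla_\omega\Psi(\theta^r,P^r)\|^2+\eta(1-t)\|\nabla_P\Psi(\theta^{r+1},P^r)\|_F^2\Big]\le\Psi(\theta^0,P^0)-\Psi(\theta^R,P^R)\le\Delta.
\]
Each component of \eqref{eq:measure} appears on the left with weight at least $\rho'$, which proves (b). \qed

\end{document}
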